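\documentclass[10pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\ALG}{\mathsf{ALG}}
\newcommand{\COIN}{\mathsf{COIN}}
\newcommand{\coin}{\mathsf{coin}}
\newcommand{\osc}{\mathrm{osc}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\eps}{\varepsilon}
\newcommand{\aac}{\textsf{AAC}}
\newcommand{\dog}{\textsf{DOG}}
\newcommand{\dogiu}{\textsf{DOG-IU}}

\title{Asynchronous Distributed Bandit Submodular Maximization with a One-Time Cost for Communication Delays}
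\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider agents that maximize an adversarially changing submodular objective from bandit feedback, while exchanging messages with one-hop neighbors over links with different delays. In the known guarantees, delay inflates the leading term of the error. For $n$ agents with $K$ actions each, $T$ rounds, and delays up to $\bar d$, the average error is $\tilde O(n\sqrt{(K+\bar d)/T})$ when the agents wait for late messages. It is up to $\tilde O(nK\sqrt{\bar d/T})$ for the intermediate-update algorithm of Sharma, Xu, and Tzoumas. We show that intermediate updates can remove the delay from the leading term altogether. Our algorithm has average error $\tilde O(n\sqrt{K/T}+\sum_i d_i/T)$, where $d_i$ is the largest delay on the links of agent $i$. The bound holds on every directed network, with constants that do not depend on the degrees, and it is worst-case optimal up to a factor $\ln K$. The algorithm retains the earlier approximation factors on every network. On a complete network with known curvature $\kappa_f$, it raises the factor from $1/(1+\kappa_f)$ to $1-\kappa_f/e$. The guarantees persist under mismatched clocks.
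\end{abstract}

\section{Introduction}

A team of cameras that monitors moving targets must keep deciding where each camera points. Such tasks take the form
\begin{equation}\label{eq:intro}
\max_{a_{i,t}\in\cV_i,\ i\in\cN}\ f_t\big(\{a_{i,t}\}_{i\in\cN}\big),\qquad t=1,2,\dots,
\end{equation}
where $\cN$ is the set of agents, $\cV_i$ is the action set of agent $i$, and $f_t$ is submodular. If $f_t$ is known and has curvature $\kappa_f$, greedy selection attains the factor $1/(1+\kappa_f)$~\cite{conforti}. The best factor attainable with polynomially many evaluations is $1-\kappa_f/e$~\cite{svw}.

In an unpredictable environment, $f_t$ is not known beforehand, and an agent learns only about the action it has executed. The worth of that action also depends on what the neighbors did, which the agent hears late. Xu and Tzoumas~\cite{dog} treat this as a bandit problem with delayed feedback, so their algorithm \dog{} waits for the messages. Sharma, Xu, and Tzoumas~\cite{source} allow heterogeneous delays and mismatched clocks. Their algorithm \dogiu{} scores an action at once against guesses of the missing actions, and corrects the score later. Its guarantee depends on the accumulated error $\bar M_T$ of these scores, for which the general bound given there is $\bar M_T\le K\bar d$. They conclude that intermediate updates improve the decisions, rather than the asymptotic rate.

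Related results do not close this gap. The factor $1-\kappa_f/e$ is known for connected networks without link delays, when agents can also evaluate unexecuted actions~\cite{zhang25}. With bandit feedback and no link delays, the known $(1-1/e)$-regret is $O(T^{8/9})$ for a distributed team~\cite{du} and $O(\sqrt T)$ for one learner under a cardinality constraint~\cite{nikolaou}. A single learner with delayed feedback is treated in~\cite{unified}. For a generic $K$-armed bandit with delay $\bar d$, regret of order $\sqrt{(K+\bar d)T}$ is unavoidable~\cite{cgm,zimmert}. Hints about the missing feedback help when they are accurate~\cite{flaspohler,hsieh,baron}, but accuracy is then a property of the instance. In self-play of a \emph{fixed} game, delay need not multiply $\sqrt T$~\cite{fujimoto,esposito}. The payoffs in~\eqref{eq:intro}, however, change arbitrarily and are observed for one action only. This leaves a question: \emph{can a team make its guesses accurate by design, so that it pays for delay once instead of throughout the horizon?}

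\textbf{Contributions.} We show that it can, with an algorithm called Announce--Adapt--Correct (\aac). Table~\ref{tab} summarizes the comparison.

\paragraph{Approximation performance} For every $\eps\in(0,1]$ and every directed network, \aac{} attains $1-\eps$ times each approximation factor of \cite[Theorem~2]{source}, with the same decentralization penalty. Its additional loss, summed over the whole horizon, is
\[
O\Big(\sum_{i\in\cN}\big(|\cV_i|/\eps+d_i\big)\ln|\cV_i|\Big)
\]
(Theorem~\ref{thm:main}). The delay multiplies neither $1/\eps$, nor $|\cV_i|$, nor any function of $T$ or of the network. On a complete network the factor improves to $1-\kappa_f/e$ if $\kappa_f$ is known, and to $(e-1)/(e-1+\kappa_f)$ otherwise. Mismatched clocks add a term of the same form as in~\cite{source} (Theorem~\ref{thm:async}).

\paragraph{Convergence rate} The average error falls below $\delta$ after $\tilde O(n^2K/\delta^2+\sum_i d_i/\delta)$ rounds (Theorem~\ref{thm:time}). The bound in~\cite{source} is $\tilde O(n^2K\bar M_T/\delta^2)$. Neither term of our rate can be improved in general (Theorem~\ref{thm:lower}).

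\begin{table}[t]
\centering
\caption{Guarantees on a complete network, with logarithms omitted.}\label{tab}
\begin{tabular}{lll}
\toprule
 & Factor & Average error\\
\midrule
\dog{}~\cite{dog} (no intermediate scores) & $1/(1+\kappa_f)$ & $n\sqrt{(K+\bar d)/T}$\\
\dogiu{}~\cite{source} & $1/(1+\kappa_f)$ & $n\sqrt{K(1+\bar M_T)/T}$, up to $nK\sqrt{\bar d/T}$\\
\aac{} ($\kappa_f$ known) & $1-\kappa_f/e$ & $n\sqrt{K/T}+\sum_i d_i/T$\\
Lower bound (worst case over $\kappa_f$) & $1-\kappa_f/e$ & $n\sqrt{K/T}+n\bar d/T$\\
\bottomrule
\end{tabular}
\end{table}

Several ingredients are borrowed. The score is the non-oblivious one of Filmus and Ward~\cite{filmus}, in the continuous form of~\cite{zhang22}, with a linear term for curvature as in~\cite{svw,zhang25}. We do not claim the factor $1-\kappa_f/e$ itself as new. Predicting and then correcting is the idea of Mirror-Prox~\cite{nemirovski}. Cancelling one player's prediction error against other players' negative regret terms comes from~\cite{rakhlin,syrgkanis}, the multiplicative $1-\eps$ form from~\cite{auer,foster}, and interleaving copies of a learner from~\cite{weinberger}. Our additions are a bandit learner that produces such negative terms under arbitrarily changing rewards (Theorem~\ref{thm:agent}), and a degree-free stability inequality that lets them cancel on every network (Lemma~\ref{lem:stable}).

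\section{Distributed Online Submodular Maximization under Heterogeneous Delays}

We use the following notation.
\begin{itemize}
\item $n=|\cN|$, $K_i=|\cV_i|\ge2$, and $K=\max_iK_i$. The sets $\cV_i$ are disjoint, with union $\cV$.
\item $[T]=\{1,\dots,T\}$, $f(a)=f(\{a\})$, and $f(a\mid S)=f(S\cup\{a\})-f(S)$.
\item For a positive vector $x$, $\langle u,v\rangle_x=\sum_ax_au_av_a$ and $\|u\|_x^2=\langle u,u\rangle_x$.
\end{itemize}

\textbf{Communication network.} The network is any directed graph. Agent $i$ hears from its in-neighbors $\cN_i$. Its non-neighbors are $\cN_i^c=\cN\setminus(\cN_i\cup\{i\})$. The network is \emph{complete} if every $\cN_i^c$ is empty.

\textbf{Communication delay.} A message that $j$ sends to $i$ in round $t$ is available at the end of round $t+d^j_{i,t}$. Agent $i$ knows an integer $d_i\ge1$ that bounds the delays on its incoming and outgoing links. The delays are otherwise arbitrary. We write $\bar d=\max_id_i$.

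\textbf{Reward estimation.} Once agent $i$ has executed $a_{i,t}$, it can compute $f_t(a_{i,t}\mid S)$ for any set $S$ with at most one action of each in-neighbor. The elements of $S$ may be guesses. For instance, a camera can tell which of the targets it sees would also be covered by given headings of its neighbors. The agent never evaluates an action of its own that it did not execute. This access combines the two kinds used in~\cite{source}: marginal gains against guessed actions (their intermediate estimates), and values on subsets of the neighborhood (their Problem~1). Some immediate feedback is necessary for our result, since otherwise the $\sqrt{\bar dT}$ lower bound of~\cite{cgm} applies already to modular objectives.

\begin{definition}[Submodularity]
A function $f:2^\cV\to\mathbb R$ is \emph{normalized} if $f(\emptyset)=0$, \emph{non-decreasing} if all marginal gains are nonnegative, and \emph{submodular} if $f(a\mid S)\ge f(a\mid S')$ for $S\subseteq S'$. It is \emph{2nd-order submodular} if, for disjoint $A,B,C$ and every $a$,
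\begin{equation}\label{eq:second}
f(a\mid C)-f(a\mid A\cup C)\ge f(a\mid B\cup C)-f(a\mid A\cup B\cup C).
\end{equation}
\end{definition}

\begin{definition}[Curvature~\cite{conforti}]
$\kappa_f$ is the least number in $[0,1]$ such that $f_t(a\mid S)\ge(1-\kappa_f)f_t(a)$ for all $t$, $S$, and $a\notin S$.
\end{definition}

\begin{problem}[\cite{source}]\label{prob:main}
Functions $f_1,\dots,f_T$ are fixed in advance and unknown. Each is normalized, non-decreasing, submodular, and 2nd-order submodular, with $f_t(a)\le1$ for all $a$. In round $t$ the agents execute $\cA_t=\{a_{i,t}\}_{i\in\cN}$, with $a_{i,t}\in\cV_i$. They seek to maximize $\ALG=\E\sum_tf_t(\cA_t)$. The benchmark is
\[
\OPT=\max_{o_i\in\cV_i,\ i\in\cN}\ \sum_tf_t(\{o_i\}_{i\in\cN}).
\]
\end{problem}

The agents share a number $\kappa\in[\kappa_f,1]$. The choice $\kappa=1$ requires no knowledge of the objective.

\section{The Announce--Adapt--Correct Algorithm (\aac)}

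We first describe the problem that one agent faces, and then the algorithm.

\subsection{Per-Agent Bandit with a Hint and a Delayed Reward}

\begin{problem}\label{prob:agent}
Let $(\cF_t)$ be a filtration. In round $t$ an agent draws $a_t$ from an $\cF_{t-1}$-measurable distribution $p_t$ on $K_i$ actions. It sees a hint $\tilde r_t\in[0,1]$ immediately, and a reward $r_t\in[0,1]$ by the end of round $t+d_i$. The variables $a_t,\tilde r_t,r_t$ are $\cF_t$-measurable. Define
\[
h_{t,a}=\E[\tilde r_t\mid\cF_{t-1},a_t=a],\qquad g_{t,a}=\E[r_t\mid\cF_{t-1},a_t=a].
\]
The agent wants $\E\sum_t\langle p_t,g_t\rangle$ to be close to $\max_a\E\sum_tg_{t,a}$.
\end{problem}

The vectors $g_t$ and $h_t$ may depend on the past, as they do when the neighbors are also learning. Their importance-weighted estimates are
\begin{equation}\label{eq:est}
\hat h_{t,a}=\frac{\mathbf 1\{a_t=a\}\,\tilde r_t}{p_{t,a}},\qquad
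\hat g_{t,a}=\frac{\mathbf 1\{a_t=a\}\,r_t}{p_{t,a}}.
\end{equation}

\subsection{\aac{} Algorithm}

Agent $i$ divides time into its own epochs $B_k=\{(k-1)d_i+1,\dots,kd_i\}$. The epochs of different agents need not align. It does three things.

\emph{Announce.} Each epoch has an \emph{anchor} distribution $x$, fixed one epoch ahead. For each round $t$, the agent draws a \emph{forecast} $\tilde a_{i,t}$ from the anchor of that round. It sends the forecast $d_i$ rounds early, so that it arrives in time. For $t\le d_i$ the anchor is uniform, and the receivers draw $\tilde a_{i,t}$ themselves.

\emph{Adapt.} The executed action is drawn afresh from $p_{t,a}=x_a(1+\theta_{t,a})$. The \emph{tilt} $\theta_t$ is learned from the hints and lies in
\[
\cC(x)=\{\theta:\ \langle x,\theta\rangle=0,\ |\theta_a|\le1/2\ \text{for all }a\}.
\]

\emph{Correct.} When the true rewards of an epoch have arrived, they update the anchor of a later epoch.

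To form the hint and the reward, the agent draws $z\in[0,1]$ with density $e^{z-1}/(1-1/e)$. It then puts each in-neighbor in a set $J$ independently with probability $z$, and sets
\begin{equation}\label{eq:score}
\begin{gathered}
\tilde r_t=U_t\big(a_{i,t},\{\tilde a_{j,t}\}_{j\in J}\big),\qquad r_t=U_t\big(a_{i,t},\{a_{j,t}\}_{j\in J}\big),\\
U_t(a,S)=\Big(1-\frac1e\Big)f_t(a\mid S)+\frac{1-\kappa}{e}f_t(a)\ \in[0,1].
\end{gathered}
\end{equation}

\begin{algorithm}[t]
\caption{Announce--Adapt--Correct (\aac) for agent $i$}\label{alg}
\begin{algorithmic}[1]
\REQUIRE $\cV_i$, $\cN_i$, $d_i$, $\kappa$, and $\eps\in(0,1]$.
\STATE $\gamma\gets\eps/2$;\quad $\eta_i\gets1/[650(K_i/\eps+d_i)]$;\quad $\lambda\gets1/(12\eta_i)$;\quad $\mu\gets36$.
\STATE Let $q^{(1)},q^{(2)},q^{(3)}$ be uniform on $\cV_i$. Write $x^{(k)}_a=(1-\gamma)q^{(k)}_a+\gamma/K_i$.
\FOR{$k=1,2,\dots$}
\STATE If $k\ge3$, set $q^{(k+1)}_a\propto q^{(k-2)}_a\exp\big(\eta_i\sum_{s\in B_{k-2}}\hat g_{s,a}\big)$.\label{line:slow}
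\STATE $x\gets x^{(k)}$;\quad $\theta\gets0$.
\FOR{$t\in B_k$}
\STATE Set $\theta_t\gets\theta$ and $p_{t,a}\gets x_a(1+\theta_{t,a})$. Draw and execute $a_{i,t}\sim p_t$.
\STATE Draw $\tilde a_{i,t+d_i}\sim x^{(k+1)}$. Broadcast $a_{i,t}$ and $\tilde a_{i,t+d_i}$.
\STATE Receive messages, and compute $\hat h_t$ from \eqref{eq:est} and \eqref{eq:score}.
\STATE $\theta\gets\arg\max_{\vartheta\in\cC(x)}\ \langle\vartheta,\hat h_t\rangle_x-\mu\|\vartheta\|_x^2-\frac\lambda2\|\vartheta-\theta_t\|_x^2$.\label{line:fast}
\ENDFOR
\ENDFOR
\end{algorithmic}
\end{algorithm}

Algorithm~\ref{alg} lists the steps. Line~\ref{line:slow} can be carried out because all messages sent during $B_{k-2}$ arrive by the end of $B_{k-1}$. Line~\ref{line:fast} amounts to shifting a vector by a scalar and clipping it, which takes $O(K_i\log K_i)$ operations. Each round requires three marginal evaluations and one message with two actions. Nothing is relayed.

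\section{Guarantees}

We give the per-agent bound, then the inequality that links the agents, and then the network-level bound and its tightness. Proofs are in the appendices. Throughout, $x_t$ is the anchor in force in round $t$.

\begin{theorem}[Per-Agent Bound]\label{thm:agent}
In Problem~\ref{prob:agent}, suppose that $h_{t,a}\le3g_{t,a}+4\xi$ for all $t,a$ and a constant $\xi\ge0$. Then, for every action $o$, Algorithm~\ref{alg} satisfies
\begin{equation}\label{eq:agent}
\E\sum_t\big[(1-\eps)g_{t,o}-\langle p_t,g_t\rangle\big]
\le\frac{3\ln K_i}{\eta_i}+\eps\xi T
+\E\sum_t\Big[\frac1{36}\|g_t-h_t\|_{x_t}^2-18\|\theta_t\|_{x_t}^2\Big].
\end{equation}
\end{theorem}

The delay appears only in $1/\eta_i$. The last sum charges the agent for errors in its hints, and credits it for moving away from its anchor. Since hint errors arise only when neighbors move away from \emph{their} anchors, the charges and credits can cancel across the team.

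To make this precise, fix a function $f$ as in Problem~\ref{prob:main}. Let $y\in[0,1]^\cV$ satisfy $\sum_{b\in\cV_j}y_b\le1$ for all $j$. Let $R(y)$ be the random set to which each agent $j$ independently contributes action $b\in\cV_j$ with probability $y_b$, and otherwise nothing. For a set $I$ of agents, $y_I$ is $y$ with the entries of all other agents set to zero. With $w(z)=e^{z-1}$, define for $a\in\cV_i$
\begin{align}
m_a(y)&=\E f\big(a\mid R(y)\setminus\cV_i\big),\notag\\
G_a(y)&=\int_0^1w(z)\,m_a(zy_{\cN_i})\,dz+\frac{1-\kappa}ef(a).\label{eq:G}
\end{align}
A \emph{profile} is such a vector that restricts to a distribution on each $\cV_j$. The mean reward is $G$ at the profile of play, and the mean hint is $G$ at the profile of anchors. For a profile $p$, define
\begin{align}
\sigma_a(z)&=f(a)-m_a(zp_{\cN_i})-m_a(zp_{\cN_i^c})+m_a(zp),\label{eq:sigma}\\
\sigma(p)&=\sum_{a\in\cV}p_a\int_0^1w(z)\sigma_a(z)\,dz.\notag
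\end{align}
This measures how much of each action is duplicated by both neighbors and non-neighbors.

\begin{lemma}[Degree-Free Stability]\label{lem:stable}
Let $x$ and $p$ be positive profiles with $p_a=x_a(1+\theta_a)$ and $|\theta_a|\le1/2$ for all $a\in\cV$. On every directed network, $\sigma(p)\ge0$, $G_a(x)\le3G_a(p)$ for all $a$, and
\begin{equation}\label{eq:stable}
\|G(p)-G(x)\|_x^2\le9\|\theta\|_x^2+18\,\sigma(p).
\end{equation}
\end{lemma}

The term $\sigma(p)$ accounts for an agent that influences many others who cannot hear one another. It costs nothing in the end, because exactly this amount is left over when decentralization is measured by the following quantity.

\begin{definition}[Centralization of Information~\cite{rag}]
Let $\coin_{f_t,i}=f_t(a_{i,t})-f_t(a_{i,t}\mid\{a_{j,t}\}_{j\in\cN_i^c})$ and $\COIN=\E\sum_t\sum_i\coin_{f_t,i}$.
\end{definition}

\begin{theorem}[\aac's Approximation Performance]\label{thm:main}
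For every directed network, all delays within the bounds $d_i$, every $\kappa\in[\kappa_f,1]$, every $\eps\in(0,1]$, and every $T$,
\begin{equation}\label{eq:main}
\ALG\ \ge\ (1-\eps)\,\alpha\,\OPT-\beta\,\COIN-3250\sum_{i\in\cN}\Big(\frac{K_i}\eps+d_i\Big)\ln K_i
\end{equation}
holds simultaneously for the following three pairs $(\alpha,\beta)$:
\[
\textup{(i)}\ \Big(\frac{e-\kappa}{e-\kappa+\kappa_f},\ \frac{e-1}{e-\kappa+\kappa_f}\Big),\qquad
\textup{(ii)}\ \Big(\frac1{1+\kappa_f},\ \frac{\kappa_f}{1+\kappa_f}\Big),\qquad
\textup{(iii)}\ (1-\kappa_f,\ 0).
\]
\end{theorem}

Pair (ii) gives the coefficients of \cite[Theorem~2]{source} for complete and general networks. Pair (iii) gives those for isolated agents. Both hold with $\kappa=1$. Pair (i) has $\alpha=1-\kappa_f/e$ when $\kappa=\kappa_f$, and $\alpha=(e-1)/(e-1+\kappa_f)$ when $\kappa=1$. On a complete network $\COIN=0$, and the theorem holds without 2nd-order submodularity (Remark~\ref{rem:complete}). We have not optimized the constants.

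\begin{theorem}[\aac's Convergence Time]\label{thm:time}
With $\eps=\min\{1,\sqrt{K\ln K/T}\}$, each pair $(\alpha,\beta)$ of Theorem~\ref{thm:main} satisfies
\begin{equation}\label{eq:rate}
\frac{\ALG}T\ge\alpha\frac{\OPT}T-\beta\frac{\COIN}T-O\Big(n\sqrt{\frac{K\ln K}T}+\frac{\ln K}T\sum_id_i\Big).
\end{equation}
The last term is at most $\delta$ once $T$ exceeds a constant multiple of $(n^2K/\delta^2+\sum_id_i/\delta)\ln K$.
\end{theorem}
\begin{proof}
Substitute $\eps$ in~\eqref{eq:main} and use $\OPT\le nT$. If $T<K\ln K$, then \eqref{eq:rate} follows from $\OPT\le nT$ alone.
\end{proof}

For $\bar d\le\sqrt{KT/\ln K}$, the rate~\eqref{eq:rate} is the one that \dogiu{} would be guaranteed if all its estimates were exact. For larger delays, the bound of~\cite{source} can be the smaller one on instances where $\bar M_T$ happens to be small. In the worst case, however, both terms of~\eqref{eq:rate} are needed.

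\begin{theorem}[Lower Bounds]\label{thm:lower}
Let the network be complete, with $K_i=K$ and all delays equal to $\bar d$. Consider any algorithm, even one with shared randomness and messages of unlimited size.
\begin{enumerate}
\item[(a)] There are modular objectives for which $\OPT-\ALG\ge\frac n{20}\min\{T,\sqrt{KT}\}$.
\item[(b)] For every $\alpha\in(0,1]$ there is a constant $c_\alpha$ such that, if $n,K\ge c_\alpha$, there are coverage objectives for which $\alpha\,\OPT-\ALG\ge\frac{\alpha n}8\min\{T,\bar d\}$.
\end{enumerate}
\end{theorem}

Let $n$ and $K$ exceed an absolute constant, and let $T\ge\max\{K,\bar d\}$. On this network, the minimax value of $(1-\kappa_f/e)\OPT-\ALG$, with $\kappa_f$ chosen by the adversary and told to the agents, is therefore $n\sqrt{KT}+n\bar d$ up to a factor $O(\ln K)$. Part (b) also shows that no smaller constant approximation factor avoids the cost $n\bar d$.

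\section{Asynchronous Formulation}

We adopt the clock model of \cite[Section~V]{source}. Agent $i$ executes round $t$ at a physical time $\tau_i(t)$ within $\rho$ of a reference time $\tau_{\rm ref}(t)$. These times are fixed in advance. Delays are counted from the sender's round to the receiver's round, so $d_i$ includes any lag due to the clocks.

The reward is a normalized set function $F$ on pairs (action, time), with marginal gains in $[0,1]$. The team earns $F(\mathcal D_t)$, where $\mathcal D_t=\{(a_{i,t},\tau_i(t))\}_{i\in\cN}$. Only the synchronous restrictions $f_t(A)=F(\{(a,\tau_{\rm ref}(t)):a\in A\})$ must satisfy the conditions of Problem~\ref{prob:main}. They define $\OPT$, $\COIN$, and $\kappa_f$.

Let $\osc_1(\rho)$ be the largest change in a marginal gain $F((a,\tau)\mid S)$ when $\tau$ moves by at most $\rho$. Let $\osc_2(\rho;m)$ be its largest change when $|S|=m$ and every time in $S$ moves by at most $\rho$. Put
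\[
\xi_i=\min\Big\{1,\ \osc_1(\rho)+\max_{m\le|\cN_i|}\osc_2(\rho;m)\Big\}.
\]
The maximum over $m$ is needed because \eqref{eq:score} uses subsets of the neighborhood. Agent $i$ runs \aac{} with marginal gains of $F$. It gives executed actions their true times, and gives forecasts its own time $\tau_i(t)$.

\begin{theorem}[Approximation Performance under Asynchrony]\label{thm:async}
Inequality~\eqref{eq:main} holds for each of the three pairs $(\alpha,\beta)$, with $\ALG$ replaced by $\E\sum_tF(\mathcal D_t)$ and with $T\,\Gamma(\rho)$ subtracted from the right side, where
\[
\Gamma(\rho)=\alpha\sum_{i\in\cN}\Big(2\xi_i+\frac29\xi_i^2\Big)+n\,\osc_1(\rho).
\]
\end{theorem}

For pair (ii), $\Gamma(\rho)$ has the same first-order coefficients as the penalty in \cite[Theorem~4]{source}. The gain over that theorem is in the learning term and in pair (i). In particular, the errors caused by the clocks are not amplified by the delays.

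\section{Conclusion}

Intermediate updates do change the rate of distributed bandit submodular maximization, provided each agent tells its neighbors in advance roughly how it will act. Agent $i$ then contributes a one-time loss $O(d_i\ln K_i)$ for delay, on any network. We leave open whether the logarithm is needed, and whether the bounds $d_i$ can be replaced by unknown average delays.

\begin{thebibliography}{99}
\bibitem{source} P. Sharma, Z. Xu, and V. Tzoumas, ``Asynchronous distributed bandit submodular maximization under heterogeneous communication delays,'' arXiv:2604.06430, 2026.
\bibitem{dog} Z. Xu and V. Tzoumas, ``Distributed online submodular maximization under communication delays: A simultaneous decision-making approach,'' arXiv:2603.27803, 2026.
\bibitem{conforti} M. Conforti and G. Cornu\'ejols, ``Submodular set functions, matroids and the greedy algorithm,'' \emph{Discrete Appl. Math.}, 1984.
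\bibitem{svw} M. Sviridenko, J. Vondr\'ak, and J. Ward, ``Optimal approximation for submodular and supermodular optimization with bounded curvature,'' \emph{Math. Oper. Res.}, 2017.
\bibitem{zhang25} Q. Zhang et al., ``Effective policy learning for multi-agent online coordination beyond submodular objectives,'' arXiv:2509.22596, 2025.
\bibitem{du} B. Du, C. Liu, D. Zhu, L. Ye, and D. Sun, ``Distributed online bandit submodular maximization with bounded sampling violations,'' arXiv:2607.00680, 2026.
\bibitem{nikolaou} I. Nikolaou and E. Terzi, ``Efficient online submodular maximization with bandit feedback,'' arXiv:2611.11808, 2026.
\bibitem{unified} ``A unified reduction for delayed online maximization of structured non-concave functions,'' arXiv:2612.18030, 2026.
\bibitem{cgm} N. Cesa-Bianchi, C. Gentile, and Y. Mansour, ``Delay and cooperation in nonstochastic bandits,'' \emph{J. Mach. Learn. Res.}, 2019.
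\bibitem{zimmert} J. Zimmert and Y. Seldin, ``An optimal algorithm for adversarial bandits with arbitrary delays,'' \emph{AISTATS}, 2020.
\bibitem{flaspohler} G. Flaspohler et al., ``Online learning with optimism and delay,'' \emph{ICML}, 2021.
\bibitem{hsieh} Y.-G. Hsieh, F. Iutzeler, J. Malick, and P. Mertikopoulos, ``Multi-agent online optimization with delays: Asynchronicity, adaptivity, and optimism,'' \emph{J. Mach. Learn. Res.}, 2022.
\bibitem{baron} Y. Bar-On and Y. Mansour, ``Non-stochastic bandits with evolving observations,'' arXiv:2405.16843, 2024.
\bibitem{fujimoto} Y. Fujimoto, K. Abe, and K. Ariu, ``Learning from delayed feedback in games via extra prediction,'' \emph{NeurIPS}, 2025.
\bibitem{esposito} E. Esposito, A. Jacobsen, H. Qiu, A. Ryabchenko, and M. Zhang, ``Optimal learning in games with arbitrary delays: Best-of-both-worlds for self-play and adversarial opponents,'' arXiv:2611.07773, 2026.
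\bibitem{filmus} Y. Filmus and J. Ward, ``Monotone submodular maximization over a matroid via non-oblivious local search,'' \emph{SIAM J. Comput.}, 2014.
\bibitem{zhang22} Q. Zhang, Z. Deng, Z. Chen, H. Hu, and Y. Yang, ``Stochastic continuous submodular maximization: Boosting via non-oblivious function,'' \emph{ICML}, 2022.
\bibitem{nemirovski} A. Nemirovski, ``Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems,'' \emph{SIAM J. Optim.}, 2004.
\bibitem{rakhlin} A. Rakhlin and K. Sridharan, ``Optimization, learning, and games with predictable sequences,'' \emph{NeurIPS}, 2013.
\bibitem{syrgkanis} V. Syrgkanis, A. Agarwal, H. Luo, and R. Schapire, ``Fast convergence of regularized learning in games,'' \emph{NeurIPS}, 2015.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, and R. Schapire, ``The nonstochastic multiarmed bandit problem,'' \emph{SIAM J. Comput.}, 2002.
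\bibitem{foster} D. Foster, Z. Li, T. Lykouris, K. Sridharan, and \'E. Tardos, ``Learning in games: Robustness of fast convergence,'' \emph{NeurIPS}, 2016.
\bibitem{weinberger} M. Weinberger and E. Ordentlich, ``On delayed prediction of individual sequences,'' \emph{IEEE Trans. Inf. Theory}, 2002.
\bibitem{rag} Z. Xu, S. S. Garimella, and V. Tzoumas, ``Communication- and computation-efficient distributed submodular optimization in robot mesh networks,'' \emph{IEEE Trans. Robot.}, 2025.
\bibitem{kmw} F. Kuhn, T. Moscibroda, and R. Wattenhofer, ``Local computation: Lower and upper bounds,'' \emph{J. ACM}, 2016.
\end{thebibliography}

\appendices

\section{Proof of Theorem~\ref{thm:agent}}

In this appendix, write $K,d,\eta$ for $K_i,d_i,\eta_i$, and $\E_t$ for expectation given $\cF_{t-1}$. We have $p_{t,a}\ge x_{t,a}/2\ge\eps/(4K)$, so $2\eta/p_{t,a}\le1$. The estimates~\eqref{eq:est} satisfy $\E_t\hat g_t=g_t$, $\E_t\hat h_t=h_t$, and
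\begin{equation}\label{eq:moments}
\E_t\hat g_{t,a}^2\le\frac{g_{t,a}}{p_{t,a}},\qquad
\E_t\|\hat h_t\|_{x_t}^2\le\sum_a\frac{x_{t,a}h_{t,a}}{p_{t,a}}\le2\|h_t\|_1.
\end{equation}

Fix an epoch $B$, truncated at $T$ if necessary. Its vectors $q$ and $x$ are determined before it starts. In Steps 1--3, sums over $t$ range over $B$. Put $Z=\sum_aq_a\exp(\eta\sum_t\hat g_{t,a})$.

\emph{Step 1: removing the sampling noise from $Z$.} Let
\[
\psi_{t,a}=2\eta g_{t,a}+4\eta^2g_{t,a}/p_{t,a},\qquad\psi_a=\sum_t\psi_{t,a}.
\]
Since $2\eta\hat g_{t,a}\le1$ and $e^u\le1+u+u^2$ for $u\le1$, we have $\E_te^{2\eta\hat g_{t,a}}\le e^{\psi_{t,a}}$. Each $\psi_{t,a}$ is $\cF_{t-1}$-measurable. Conditioning round by round therefore gives $\E Y\le1$ for
\[
Y=\sum_aq_a\exp\Big(2\eta\sum_t\hat g_{t,a}-\psi_a\Big).
\]
By Cauchy--Schwarz, $Z^2\le Y\sum_aq_ae^{\psi_a}$. By Jensen's inequality, $\E\ln Y\le0$. Hence
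\begin{equation}\label{eq:step1}
2\,\E\ln Z\le\E\ln\sum_aq_ae^{\psi_a}.
\end{equation}

\emph{Step 2: expressing the bound through a feasible tilt.} Let $\pi$ be the distribution with $\pi_a\propto q_ae^{\psi_a}$. Then
\[
\ln\sum_aq_ae^{\psi_a}=\langle\pi,\psi\rangle-\KL(\pi\|q).
\]
Since $0\le\psi_a\le4\eta d\le\ln(3/2)$, we have $\pi_a/q_a\in[2/3,3/2]$. Define $\theta^*_a=(1-\gamma)(\pi_a-q_a)/x_a$. As $x_a\ge(1-\gamma)q_a$, this vector lies in $\cC(x)$. The inequality $u\ln u-u+1\ge(u-1)^2/3$ on $(0,3/2]$ gives
\[
\|\theta^*\|_x^2\le(1-\gamma)\sum_a\frac{(\pi_a-q_a)^2}{q_a}\le3(1-\gamma)\KL(\pi\|q).
\]
Moreover, $(1-\gamma)\pi_a\le x_a(1+\theta_a^*)\le3p_{t,a}$. Multiplying~\eqref{eq:step1} by $(1-\gamma)/(2\eta)$ thus yields
\begin{equation}\label{eq:step2}
\frac{1-\gamma}\eta\,\E\ln Z\le
\E\Big[\sum_t\big(\langle p_t,g_t\rangle+\langle\theta^*-\theta_t,g_t\rangle_x+6\eta\|g_t\|_1\big)-\frac{\|\theta^*\|_x^2}{6\eta}\Big].
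\end{equation}

\emph{Step 3: the tilts compete with $\theta^*$.} Let $\theta_t^+$ be the maximizer in line~\ref{line:fast}. The objective there is $\lambda$-strongly concave and $\cC(x)$ is convex, so
\[
\langle\theta^*-\theta_t^+,\hat h_t\rangle_x\le\mu\|\theta^*\|_x^2-\mu\|\theta_t^+\|_x^2
+\frac\lambda2\big(\|\theta^*-\theta_t\|_x^2-\|\theta^*-\theta_t^+\|_x^2-\|\theta_t^+-\theta_t\|_x^2\big).
\]
Add $\langle\theta_t^+-\theta_t,\hat h_t\rangle_x\le\frac\lambda2\|\theta_t^+-\theta_t\|_x^2+\frac1{2\lambda}\|\hat h_t\|_x^2$ and sum over $t$. The first tilt of the epoch is zero, and $\theta_{t+1}=\theta_t^+$ within the epoch. So, on every sample path,
\[
\sum_t\langle\theta^*-\theta_t,\hat h_t\rangle_x\le\Big(\mu d+\frac\lambda2\Big)\|\theta^*\|_x^2-\mu\sum_t\|\theta_t\|_x^2+\frac1{2\lambda}\sum_t\|\hat h_t\|_x^2.
\]
We next replace $\hat h_t$ by $h_t$. We have $\E\langle\theta_t,h_t-\hat h_t\rangle_x=0$. The vector $\theta^*$ depends on the whole epoch, so for it we use
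\[
\Big\langle\theta^*,\sum_t(h_t-\hat h_t)\Big\rangle_x\le\frac\lambda2\|\theta^*\|_x^2+\frac1{2\lambda}\Big\|\sum_t(h_t-\hat h_t)\Big\|_x^2.
\]
Martingale differences are orthogonal, so the last squared norm has expectation at most $\E\sum_t\|\hat h_t\|_x^2$. Finally, we replace $h_t$ by $g_t$ using
\[
\langle\theta^*-\theta_t,g_t-h_t\rangle_x\le\frac\mu2\|\theta^*\|_x^2+\frac\mu2\|\theta_t\|_x^2+\frac1\mu\|g_t-h_t\|_x^2.
\]
Together with~\eqref{eq:moments}, these inequalities give
\begin{equation}\label{eq:step3}
\E\sum_t\langle\theta^*-\theta_t,g_t\rangle_x\le
\E\Big[\Big(\frac{3\mu d}2+\lambda\Big)\|\theta^*\|_x^2
+\sum_t\Big(\frac{\|g_t-h_t\|_x^2}\mu-\frac\mu2\|\theta_t\|_x^2+\frac2\lambda\|h_t\|_1\Big)\Big].
\end{equation}
Since $1/\eta\ge648d$, we have $3\mu d/2+\lambda=54d+1/(12\eta)\le1/(6\eta)$. The terms in $\|\theta^*\|_x^2$ in \eqref{eq:step2} and \eqref{eq:step3} therefore have a nonpositive sum.

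\emph{Step 4: summing over epochs.} Let $Z_k$ be the value of $Z$ for epoch $k$. By line~\ref{line:slow}, the product of the $Z_k$ over one residue class of $k$ modulo $3$ equals $\frac1K\sum_a\exp(\eta\sum_t\hat g_{t,a})$, where $t$ ranges over the rounds of that class. So for every action $a$,
\[
\sum_k\ln Z_k\ge\eta\sum_{t\le T}\hat g_{t,a}-3\ln K.
\]
Let $G^*=\max_a\E\sum_{t\le T}g_{t,a}$. Combining this with \eqref{eq:step2} and \eqref{eq:step3}, and using $2/\lambda=24\eta$,
\[
(1-\gamma)G^*\le\frac{3\ln K}\eta+\E\sum_{t\le T}\Big[\langle p_t,g_t\rangle+\frac{\|g_t-h_t\|_{x_t}^2}{36}-18\|\theta_t\|_{x_t}^2+6\eta\|g_t\|_1+24\eta\|h_t\|_1\Big].
\]
By the hypothesis on $h_t$ and $\eta K\le\eps/650$, the last two terms contribute at most
\[
78\eta KG^*+96\eta K\xi T\le\frac\eps2G^*+\eps\xi T.
\]
As $\gamma=\eps/2$ and $G^*\ge\E\sum_tg_{t,o}$, inequality~\eqref{eq:agent} follows.\hfill$\square$

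\section{Proof of Lemma~\ref{lem:stable}}

For $a\in\cV_i$ and $b\in\cV_j$ with $i\ne j$, define
\[
D_{ab}(y)=\E\big[f(a\mid R')-f(a\mid R'\cup\{b\})\big],\qquad R'=R(y)\setminus(\cV_i\cup\cV_j).
\]
Set $D_{ab}=0$ if $i=j$. We use three facts.
\begin{itemize}
\item $\partial m_a/\partial y_b=-D_{ab}$, because $m_a$ is affine in the block of each agent.
\item $D_{ab}=D_{ba}\ge0$, by expanding the marginal gains and by submodularity. In particular, $m_a$ is non-increasing.
\item $D_{ab}$ is non-increasing. Indeed, if $y\le y'$ we can couple $R(y)\subseteq R(y')$, and then \eqref{eq:second} applies.
\end{itemize}
The first fact implies, for $u\in[0,1]$,
\begin{equation}\label{eq:row}
\sum_by_b\int_0^uD_{ab}(zy)\,dz=f(a)-m_a(uy)\le1.
\end{equation}

Let $\cU_i$ and $\cU_i^c$ be the sets of actions of the agents in $\cN_i$ and in $\cN_i^c$. For $a\in\cV_i$ we have $\sigma_a(0)=0$ and
\begin{equation}\label{eq:sigmaprime}
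\sigma_a'(z)=\sum_{b\in\cU_i}p_b\big[D_{ab}(zp_{\cN_i})-D_{ab}(zp)\big]
+\sum_{b\in\cU_i^c}p_b\big[D_{ab}(zp_{\cN_i^c})-D_{ab}(zp)\big].
\end{equation}
Every bracket is nonnegative by the third fact. So $\sigma_a$ is nonnegative and non-decreasing, and $\sigma(p)\ge0$.

Next, $x\ge\frac23p$. Substituting $u=2z/3$ gives
\[
\int_0^1w(z)m_a(zx_{\cN_i})\,dz\le\frac32\int_0^{2/3}w(3u/2)\,m_a(up_{\cN_i})\,du
\le\frac32e^{1/3}\int_0^1w(u)m_a(up_{\cN_i})\,du.
\]
Since $\frac32e^{1/3}<3$, we get $G_a(x)\le3G_a(p)$.

To prove~\eqref{eq:stable}, put $v=p-x$, $\Delta_a=G_a(p)-G_a(x)$, and
\[
W_{ab}=\int_0^{2/3}D_{ab}(up)\,du,\qquad W'_{ab}=\int_0^{2/3}D_{ab}(up_{\cN_i})\,du\ \ge W_{ab}\qquad(a\in\cV_i).
\]
Every $y$ on the segment from $x$ to $p$ satisfies $y\ge\frac23p$. For $b\in\cU_i$, the third fact and $zw(z)\le1$ then give
\[
\Big|\frac{\partial G_a}{\partial y_b}(y)\Big|=\int_0^1zw(z)D_{ab}(zy_{\cN_i})\,dz\le\frac32W'_{ab}.
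\]
The other partial derivatives vanish, so $|\Delta_a|\le\frac32\sum_{b\in\cU_i}W'_{ab}|v_b|$. By~\eqref{eq:row}, $\sum_{b\in\cU_i}W'_{ab}p_b\le1$. Cauchy--Schwarz and $|v_b|\le p_b$ give
\begin{equation}\label{eq:split}
\frac49\Delta_a^2\le\sum_{b\in\cU_i}W'_{ab}\frac{v_b^2}{p_b}
\le\sum_{b\in\cV}W_{ab}\frac{v_b^2}{p_b}+\sum_{b\in\cU_i}(W'_{ab}-W_{ab})p_b.
\end{equation}

For the first sum, $W$ is symmetric, so \eqref{eq:row} gives $\sum_ap_aW_{ab}\le1$. Also $v_b^2/p_b\le2x_b\theta_b^2$. The second sum is at most $\sigma_a(2/3)$ by~\eqref{eq:sigmaprime}. Since $\sigma_a$ is non-decreasing and $\int_{2/3}^1w=1-e^{-1/3}>1/4$, we have $\sigma_a(2/3)\le4\int_0^1w\sigma_a$. Multiplying~\eqref{eq:split} by $p_a$ and summing over $a\in\cV$ yields
\[
\sum_ap_a\Delta_a^2\le\frac94\big(2\|\theta\|_x^2+4\sigma(p)\big).
\]
As $x\le2p$, inequality~\eqref{eq:stable} follows.\hfill$\square$

\begin{remark}\label{rem:complete}
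On a complete network, \eqref{eq:second} is not needed. There $\sigma=0$ identically. For $y$ on the segment from $x$ to $p$, the matrix $M=-\nabla G(y)$ is symmetric and nonnegative, and $\sum_bM_{ab}y_b\le1$ by~\eqref{eq:row}. Cauchy--Schwarz gives $\sum_ay_a(Mv)_a^2\le\sum_bv_b^2/y_b$. Since $y\ge x/2$, we get $\|Mv\|_x\le2\|\theta\|_x$. Integrating along the segment gives $\|G(p)-G(x)\|_x^2\le4\|\theta\|_x^2$. No other step uses~\eqref{eq:second}.
\end{remark}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Fix $f$, a profile $p$, and $O=\{o_i\}_{i\in\cN}$. Unmarked integrals are over $[0,1]$. Define
\begin{gather*}
\phi(z)=\E f(R(zp)),\qquad\Phi=\phi(1),\qquad L=\sum_ap_af(a),\\
C(z)=\sum_i\sum_{a\in\cV_i}p_a\big[f(a)-m_a(zp_{\cN_i^c})\big],\qquad C=C(1),\\
P=\Phi+\int wC(z)\,dz-\frac{\kappa-\kappa_f}eL.
\end{gather*}
Note that $\phi'(z)=\sum_ap_am_a(zp)$. Submodularity and curvature give
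\begin{equation}\label{eq:basic}
(1-\kappa_f)zL\le\phi(z)\le zL,\qquad 0\le C(z)\le C,\qquad C(z)\le L-\phi'(z)\le\kappa_fL.
\end{equation}
We also use $\int w=1-1/e$, $\int zw=1/e$, and $\int w(\phi+\phi')=\Phi$.

\begin{lemma}\label{lem:linear}
$(1-\eps)(1-\kappa/e)f(O)\le(1-\eps)\sum_iG_{o_i}(p)-\langle p,G(p)\rangle-\sigma(p)+P$.
\end{lemma}
\begin{proof}
Fix a realization $R$ of $R(zp)$. By submodularity and curvature,
\[
\sum_{i:\,o_i\notin R}f(o_i\mid R\setminus\cV_i)\ge f(O\cup R)-f(R)\ge f(O)-f(R)+(1-\kappa_f)\sum_{a\in R\setminus O}f(a).
\]
For $o_i\in R$ we have $f(o_i\mid R\setminus\cV_i)\ge(1-\kappa_f)f(o_i)$. Adding these and taking expectations,
\[
\sum_im_{o_i}(zp)\ge f(O)-\phi(z)+(1-\kappa_f)zL.
\]
Now use $m_{o_i}(zp_{\cN_i})\ge m_{o_i}(zp)$ and $\sum_if(o_i)\ge f(O)$ in~\eqref{eq:G}. This gives
\[
\sum_iG_{o_i}(p)\ge\Big(1-\frac\kappa e\Big)f(O)-Q,\qquad Q=\int w\phi-\frac{1-\kappa_f}eL.
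\]
By~\eqref{eq:basic}, $Q\ge0$. Hence $(1-\eps)(1-\kappa/e)f(O)\le(1-\eps)\sum_iG_{o_i}(p)+Q$.

By~\eqref{eq:sigma}, $m_a(zp_{\cN_i})=m_a(zp)+[f(a)-m_a(zp_{\cN_i^c})]-\sigma_a(z)$. Therefore
\[
\langle p,G(p)\rangle=\int w\phi'+\int wC(z)\,dz-\sigma(p)+\frac{1-\kappa}eL.
\]
It follows that $Q=P-\sigma(p)-\langle p,G(p)\rangle$, which proves the claim.
\end{proof}

\begin{lemma}\label{lem:pairs}
Each of the three pairs in Theorem~\ref{thm:main} satisfies $\alpha P\le(1-\kappa/e)(\Phi+\beta C)$.
\end{lemma}
\begin{proof}
Write $c=\kappa_f$ and $I=e\int wC(z)\,dz$, so that $eP=e\Phi+I-(\kappa-c)L$. By~\eqref{eq:basic},
\[
L\ge\Phi,\qquad I\le(e-1)C,\qquad(1-c)C\le c(1-c)L\le c\Phi.
\]
The first two give $eP\le(e-\kappa+c)\Phi+(e-1)C$, which is the claim for pair (i).

For pair (ii) we need
\begin{equation}\label{eq:pair2}
e\Phi+I-(\kappa-c)L\le(e-\kappa)\big[(1+c)\Phi+cC\big].
\end{equation}
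Both sides are affine in $\kappa$, so it suffices to check $\kappa=c$ and $\kappa=1$.

For $\kappa=c$, the right side minus the left side is at least $(e-1-c)[c\Phi-(1-c)C]\ge0$.

For $\kappa=1$, \eqref{eq:basic} gives
\[
I\le\int(L-\phi')+\int(e^z-1)(L-\phi')\le L-\Phi+(e-2)cL.
\]
Apply this bound to $(1-c)I$, and the bound $I\le(e-1)C$ to $cI$. Since $(1-c)L\le\Phi$,
\[
I\le(1-c)(L-\Phi)+(e-2)c\Phi+(e-1)cC.
\]
The left side of~\eqref{eq:pair2} is then at most $(e-1)[(1+c)\Phi+cC]$, as required.

Pair (iii) follows from~\eqref{eq:pair2}, because $(1-c)[(1+c)\Phi+cC]\le(1-c^2)\Phi+c^2\Phi=\Phi$.
\end{proof}

We now turn to the run of the algorithm. Let every random draw use its own independent seed. Assign to round $t$ the seeds for the actions $a_{i,t}$, for the variables $z,J$ of that round, and for the forecasts $\tilde a_{i,t}$. Let $\cF_t$ be generated by the seeds assigned to rounds $1,\dots,t$. A forecast is drawn early, but nobody uses it before its round. By induction, all anchors and playing distributions for round $t$ are $\cF_{t-1}$-measurable.

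Stack these over the agents into profiles $x_t$ and $p_t$, and stack $\theta_t,g_t,h_t$ likewise. Given $\cF_{t-1}$, the actions are independent draws from $p_t$, and the forecasts are independent draws from $x_t$. Let a subscript $t$ mark the quantities above for $f_t$ and $p_t$. Then \eqref{eq:score} and \eqref{eq:G} give
\[
g_t=G_t(p_t),\qquad h_t=G_t(x_t),\qquad\ALG=\E\sum_t\Phi_t,\qquad\COIN=\E\sum_tC_t.
\]

By Lemma~\ref{lem:stable}, Theorem~\ref{thm:agent} applies to every agent with $\xi=0$, and
\[
\frac1{36}\|g_t-h_t\|_{x_t}^2-18\|\theta_t\|_{x_t}^2\le\sigma_t(p_t).
\]
Let $O$ attain $\OPT$. Summing~\eqref{eq:agent} over the agents gives
\begin{equation}\label{eq:social}
\E\sum_t\Big[(1-\eps)\sum_iG_{t,o_i}(p_t)-\langle p_t,G_t(p_t)\rangle-\sigma_t(p_t)\Big]\le3\sum_i\frac{\ln K_i}{\eta_i}.
\end{equation}
Lemma~\ref{lem:linear} turns this into
\[
(1-\eps)\Big(1-\frac\kappa e\Big)\OPT\le\E\sum_tP_t+3\sum_i\frac{\ln K_i}{\eta_i}.
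\]
Multiply by $\alpha/(1-\kappa/e)$, which is at most $e/(e-1)<5/3$, and apply Lemma~\ref{lem:pairs}. The result is
\[
(1-\eps)\alpha\,\OPT\le\ALG+\beta\,\COIN+5\sum_i\frac{\ln K_i}{\eta_i},
\]
which is~\eqref{eq:main}.\hfill$\square$

\section{Proof of Theorem~\ref{thm:lower}}

In both parts we bound an average over random instances, so some fixed instance attains the bound.

\emph{Part (a).} By \cite[Theorem~5.1]{auer}, for every $K\ge2$ and $T$ there is a distribution over reward tables with entries in $[0,1]$ on which every bandit algorithm has expected regret at least $\frac1{20}\min\{T,\sqrt{KT}\}$. Draw one such table for each agent, independently. Let $f_t(A)$ be the sum of the round-$t$ entries of the actions in $A$. An evaluation by agent $i$ reveals only the entry of its executed action. Treating the other tables and all seeds as internal randomness, the team is a bandit algorithm for table $i$. Summing over $i$ proves the claim.

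\emph{Part (b).} The construction makes good and bad actions look alike locally, in the spirit of~\cite{kmw}. Let $\ell=\lceil6/\alpha\rceil$, $m=\ell^2$, $M=m^{\ell-1}$, and $c_\alpha=2M$. A \emph{group} has one target for each point of the grid $[m]^{\ell-1}$, and one for each axis-parallel line. It has two kinds of agents.
\begin{itemize}
\item For each point $u$ there is a \emph{grid agent} with $\ell$ useful actions. One covers the point $u$. Each of the others covers one of the $\ell-1$ line targets through $u$, and nothing else.
\item There are $m-1$ \emph{decoy agents}. Each has $M$ useful actions, one covering each point.
\end{itemize}
A group has at most $2M$ agents. Form $s=\lfloor n/(2M)\rfloor\ge n/(4M)$ disjoint groups. All remaining actions, including those of leftover agents, cover nothing. Permute the agents' names uniformly at random, and independently permute each agent's action labels.

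For $t\le T_0=\min\{T,\bar d\}$, let $f_t$ count the covered targets. Afterwards let $f_t=0$. Coverage functions satisfy all conditions of Problem~\ref{prob:main}. Letting each grid agent cover its point shows that $\OPT\ge sMT_0$.

No message arrives before an action of rounds $1,\dots,T_0$ is chosen. In those rounds, the evaluations available to a grid agent are determined by an unordered set of $\ell$ records. Each record consists of the label of a useful action, together with the (name, label) pairs of the other actions covering the same target.

Every target is covered by actions of exactly $m$ agents. The $\ell$ records of a grid agent mention pairwise disjoint sets of other agents, since two lines through $u$ meet only in $u$. Condition on the agent's name, and list its records with the point target first and the lines by axis. By the random relabeling, this list is uniform over all lists with distinct own labels and disjoint sets of $m-1$ other agents. Given the unordered set, each record is thus equally likely to be that of the point target.

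So in each round a grid agent covers its point with probability at most $1/\ell$. A group has $(\ell-1)M/m$ line targets, and its decoys cover at most $m-1$ points. Its expected value per round is therefore at most
\[
\frac M\ell+\frac{(\ell-1)M}m+m\le\frac{3M}\ell\le\frac{\alpha M}2.
\]
On average, $\alpha\,\OPT-\ALG\ge\alpha sMT_0/2\ge\alpha nT_0/8$.\hfill$\square$

\section{Proof of Theorem~\ref{thm:async}}

Every marginal gain that agent $i$ evaluates differs from its synchronous counterpart by at most $\xi_i$. To see this, first move the time of the agent's own action to $\tau_{\rm ref}(t)$, and then move the times of the other actions, as in \cite[Lemma~2]{source}. The two weights in~\eqref{eq:score} sum to $1-\kappa/e$. With $\xi_i'=(1-\kappa/e)\xi_i$, the actual means therefore satisfy, for $a\in\cV_i$,
\[
|g_{t,a}-G_{t,a}(p_t)|\le\xi_i',\qquad|h_{t,a}-G_{t,a}(x_t)|\le\xi_i'.
\]
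By Lemma~\ref{lem:stable}, $h_{t,a}\le3g_{t,a}+4\xi_i'$. So Theorem~\ref{thm:agent} applies to agent $i$ with $\xi=\xi_i'$. The same lemma gives
\[
\|g_t-h_t\|_{x_t}^2\le2\|G_t(p_t)-G_t(x_t)\|_{x_t}^2+8\sum_i(\xi_i')^2
\le18\|\theta_t\|_{x_t}^2+36\sigma_t(p_t)+8\sum_i(\xi_i')^2.
\]
Replacing $g_t$ by $G_t(p_t)$ on the left of~\eqref{eq:agent} costs at most $(2-\eps)\xi_i'$ per round. The term $\eps\xi T$ costs a further $\eps\xi_i'$ per round. Hence \eqref{eq:social} holds with the additional term
\[
T\sum_i\Big(2\xi_i'+\frac29(\xi_i')^2\Big)\le\Big(1-\frac\kappa e\Big)T\sum_i\Big(2\xi_i+\frac29\xi_i^2\Big)
\]
on the right. The rest of Appendix~\ref{app:main} is unchanged. It bounds $\E\sum_tf_t(\cA_t)$ with the additional loss $\alpha T\sum_i(2\xi_i+\frac29\xi_i^2)$.

Finally, moving the $n$ times in $\mathcal D_t$ to $\tau_{\rm ref}(t)$ one at a time gives $|F(\mathcal D_t)-f_t(\cA_t)|\le n\,\osc_1(\rho)$, as in \cite[Lemma~1]{source}.\hfill$\square$

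\end{document}
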